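# A SHORT PROOF OF THE MAXIMUM BIAS FORMULA FOR ROBUST REGRESSION WITH NON-ELLIPTICAL REGRESSORS

Claude

*Autonomous unpublished manuscript*

Berrendero and Zamar (2001) found the maximum bias of regression slope estimates that minimize a monotone loss functional of the absolute residuals. Their model has an unknown intercept, errors with a positive, even and strictly unimodal density, and regressors that are not concentrated on a hyperplane. We give a short proof of their formula under the same assumptions. The simplification comes from spreading the outliers widely over a target hyperplane instead of gathering them at one point. A bound on a normal density then excludes all slopes away from the target at once, whatever the intercept. The same argument identifies the closure of the set of slopes that contamination can produce.

*AMS subject classification.* 62F35.
*Key words and phrases.* Robust regression, maxbias curve, contamination neighborhood, unknown intercept.

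## 1. Introduction.

Since Huber (1964), the largest asymptotic bias over a contamination neighborhood has been a standard measure of robustness. In regression it was studied by Martin, Yohai and Zamar (1989) and Yohai and Zamar (1993), for elliptical regressors and known intercept. Berrendero and Zamar (2001), cited below as BZ, removed both restrictions. Their Theorem 1 gives a single formula for estimates that minimize a monotone loss of the absolute residuals. Berrendero, Mendes and Tyler (2007) applied it to constrained M-estimates, and Ando and Kimura (2015) obtained upper and lower bounds for more general neighborhoods. We know of no earlier proof of the formula simpler than that of BZ.

The upper bound in the formula is easy. Most of the proof in BZ is spent on two other tasks:

(i) showing that the loss has an optimal intercept for each slope, that these intercepts are bounded on each sphere of slopes, and that each sphere contains an optimal slope (their Lemmas 4 and 6);

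(ii) following the estimate along a sequence of contaminations, which takes an argument by contradiction, a convergent subsequence of fitted slopes, and a second contradiction to exclude divergent fitted intercepts [their (26)–(33)].

Neither task is necessary. The difficulty in (ii) comes from using outliers that sit essentially at one point. *Every* slope fits that point once the intercept is adjusted, so the intercept has to be controlled. We place the outliers exactly on a target hyperplane and give their regressors a normal distribution with large variance. A fit whose slope is away from the target then leaves widely dispersed residuals, and changing the intercept only translates them. Hence one explicit contamination forces the estimated slope close to the target, and no limit of estimates is taken. The target need not be optimal in any sense. Task (i) therefore disappears as well, except for one monotonicity statement that can be proved directly in a few lines.

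Several ingredients are borrowed. High-leverage outliers on a target hyperplane go back at least to Martin, Yohai and Zamar (1989). Diffuse contaminations occur in the lower bounds of He and Simpson (1993), where they serve to make two models indistinguishable. The comparison of a fit with its multiples comes from Yohai and Zamar (1993) and BZ, and rests on the one-dimensional case of the inequality of Anderson (1955). Our upper bound is the argument of BZ in condensed form. The contribution of this paper is the bound (7) below, which is uniform in the intercept, and the resulting removal of (i) and (ii). No result from the cited papers is assumed.

Section 2 fixes the notation and Section 3 states the formula. Section 4 gives a refinement that the proof of the formula does not need, and Section 5 contains some final comments. All proofs are in the Appendix.

## 2. Notation and setting.

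The core model is $y=\alpha_0+\boldsymbol\theta_0'\mathbf x+\sigma_0e$, where $\mathbf x\in\mathbb R^p$ has distribution $G_0$ and the error $e$, independent of $\mathbf x$, has distribution $F_0$. Write $H_0$ for the distribution of $(y,\mathbf x)$. For a fixed $0\le\varepsilon<1$, let $V_\varepsilon(H_0)$ consist of all mixtures $H=(1-\varepsilon)H_0+\varepsilon\tilde H$, with $\tilde H$ a distribution on $\mathbb R^{p+1}$.

Let $F_{H,\alpha,\boldsymbol\theta}$ be the distribution function of $|y-\alpha-\boldsymbol\theta'\mathbf x|$ under $H$. Given a loss functional $J$ on distribution functions on $[0,\infty)$, the estimates of intercept and slope are

$$
[T_0(H),\mathbf T(H)]\in\arg\min_{\alpha,\boldsymbol\theta}J(F_{H,\alpha,\boldsymbol\theta}). \tag{1}
$$

As in BZ, they are assumed to be defined for every $H\in V_\varepsilon(H_0)$. If there are several minimizers, any one may be chosen.

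The bias is measured by $\{[\mathbf T(H)-\boldsymbol\theta_0]'\Sigma_0[\mathbf T(H)-\boldsymbol\theta_0]\}^{1/2}/\sigma_0$, where $\Sigma_0$ is an affine equivariant scatter matrix of $G_0$. We adopt the normalization that BZ obtain from equivariance: $\alpha_0=0$, $\boldsymbol\theta_0=\mathbf 0$, $\sigma_0=1$ and $\Sigma_0=I$. The maximum bias, or maxbias, is then

$$
B_{\mathbf T}(\varepsilon)=\sup_{H\in V_\varepsilon(H_0)}\|\mathbf T(H)\|.
$$

We abbreviate $F_{H_0,\alpha,\boldsymbol\theta}$ to $F_{\alpha,\boldsymbol\theta}$, so that

$$
F_{H,\alpha,\boldsymbol\theta}=(1-\varepsilon)F_{\alpha,\boldsymbol\theta}+\varepsilon F_{\tilde H,\alpha,\boldsymbol\theta}. \tag{2}
$$

Finally, $\delta_0$ is the distribution function of the point mass at zero, and $U_n$ is the uniform distribution function on $[n-1/n,\,n+1/n]$.

## 3. The maxbias formula.

The assumptions are those of BZ. The first concerns the loss. Its part (b) is the $\varepsilon$-monotonicity of Yohai and Zamar (1993).

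**A1.** (a) *For distribution functions on $[0,\infty)$, $F\le G$ implies $J(F)\ge J(G)$.*

(b) *Let $F_n$ and $G_n$ be distribution functions on $[0,\infty)$, continuous on $(0,\infty)$. Suppose that they converge pointwise to possibly sub-stochastic limits $F$ and $G$, also continuous on $(0,\infty)$, with $G(\infty)\ge1-\varepsilon$. If $F(u)\le G(u)$ for all $u>0$, then $\lim J(F_n)\ge\lim J(G_n)$. If $F(u)<G(u)$ for all $u>0$, then $\lim J(F_n)>\lim J(G_n)$.*

(c) *For distribution functions $F$ and $G$ on $[0,\infty)$, with $F$ continuous,*

$$
J[(1-\varepsilon)F+\varepsilon G]\le\lim_{n\to\infty}J[(1-\varepsilon)F+\varepsilon U_n].
$$

*The limit on the right is denoted by $J[(1-\varepsilon)F+\varepsilon\delta_\infty]$.*

Limits of losses may be infinite. We apply A1(b) only when both of its limits are already known to exist. The second assumption concerns the core model.

**A2.** *$F_0$ has a density $f_0$ that is positive, even and strictly decreasing on $[0,\infty)$. Moreover, $P_{G_0}(\boldsymbol\theta'\mathbf x=k)<1$ for all $\boldsymbol\theta\ne\mathbf 0$ and $k\in\mathbb R$.*

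Define

$$
\begin{aligned}
c&=J[(1-\varepsilon)F_{0,\mathbf 0}+\varepsilon\delta_\infty],\\
L(\alpha,\boldsymbol\theta)&=J[(1-\varepsilon)F_{\alpha,\boldsymbol\theta}+\varepsilon\delta_0],\\
m(t)&=\inf\{L(\alpha,\boldsymbol\theta):\alpha\in\mathbb R,\ \|\boldsymbol\theta\|=t\}.
\end{aligned} \tag{3}
$$

Thus $c$ is the loss of the true parameters when the outliers are least favorable to them, and $L(\alpha,\boldsymbol\theta)$ is the loss of $(\alpha,\boldsymbol\theta)$ when the outliers are most favorable to it.

**THEOREM 1** [Berrendero and Zamar (2001)]. *Let $\mathbf T$ be given by* (1) *and assume* A1 *and* A2. *Then $m$ is strictly increasing on $[0,\infty)$ and*

$$
B_{\mathbf T}(\varepsilon)=m^{-1}(c), \tag{4}
$$

*where $m^{-1}(c)=\sup\{t\ge0:m(t)\le c\}\in[0,\infty]$.*

The proof in BZ starts from a root of the equation $m(t)=c$. By strict monotonicity, such a root equals $m^{-1}(c)$ as defined here, so Theorem 1 contains their statement. It also covers the case of infinite maxbias. Theorem 2(b) adds that a root exists whenever the maxbias is finite.

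## 4. Attainable slopes.

Our contamination controls the direction of the estimated slope as well as its length. This leads to a description of the slopes that can occur. Let

$$
\Theta=\{\boldsymbol\theta\in\mathbb R^p: L(\alpha,\boldsymbol\theta)\le c\text{ for some }\alpha\in\mathbb R\}. \tag{5}
$$

**THEOREM 2.** *Under the assumptions of Theorem* 1:

(a) *The closure of $\{\mathbf T(H):H\in V_\varepsilon(H_0)\}$ is $\Theta$.*

(b) *If $B_{\mathbf T}(\varepsilon)<\infty$, then $m(B_{\mathbf T}(\varepsilon))=c$. Otherwise $m(t)<c$ for all $t\ge0$.*

By part (a), the supremum of $\phi(\mathbf T(H))$ over $V_\varepsilon(H_0)$ equals $\sup_\Theta\phi$ for every continuous $\phi:\mathbb R^p\to\mathbb R$. For example, in the normalized model the maximum bias of a contrast $\mathbf v'\mathbf T$ is exactly $\sup_{\boldsymbol\theta\in\Theta}|\mathbf v'\boldsymbol\theta|$. Formula (4) alone gives only the upper bound $\|\mathbf v\|B_{\mathbf T}(\varepsilon)$.

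## 5. Concluding remarks.

The proof of Theorem 1 uses neither the continuity of $L$ nor the attainment of the infimum in (3). It invokes A1(b) twice and extracts one subsequence. That subsequence involves only the core model and serves to show that $m$ is strictly increasing.

The original proof does give one piece of information that ours does not: contaminations that are nearly point masses suffice to approach the maxbias. This is not part of the statement of the theorem, but it is useful in numerical work.

## APPENDIX

We begin with the elementary properties of the core residuals. Set $F_{\pm\infty,\boldsymbol\theta}\equiv0$.

**LEMMA 1.** *Assume* A2. *Each $F_{\alpha,\boldsymbol\theta}$ is continuous, and for every $u>0$:*

(a) *$0<F_{\alpha,\boldsymbol\theta}(u)\le F_{0,\mathbf 0}(u)$ for all $\alpha\in\mathbb R$ and $\boldsymbol\theta\in\mathbb R^p$.*

(b) *$F_{\alpha,\boldsymbol\theta}(u)<F_{\lambda\alpha,\lambda\boldsymbol\theta}(u)$ for $\alpha\in\mathbb R$, $\boldsymbol\theta\ne\mathbf 0$ and $0\le\lambda<1$.*

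(c) *If $\alpha_n\to\alpha\in[-\infty,\infty]$ and $\boldsymbol\theta_n\to\boldsymbol\theta\in\mathbb R^p$, then $F_{\alpha_n,\boldsymbol\theta_n}(u)\to F_{\alpha,\boldsymbol\theta}(u)$.*

PROOF. Conditioning on $\mathbf x$ gives

$$
F_{\alpha,\boldsymbol\theta}(u)=E_{G_0}\,g_u(\alpha+\boldsymbol\theta'\mathbf x),\qquad g_u(z)=F_0(z+u)-F_0(z-u).
$$

The function $g_u(z)$ is bounded, continuous in $(u,z)$, and tends to zero as $|z|\to\infty$. Dominated convergence yields the continuity of $F_{\alpha,\boldsymbol\theta}$ and (c).

For $u>0$, $g_u$ is positive and even. It is strictly decreasing on $[0,\infty)$, being absolutely continuous with $g_u'(z)=f_0(z+u)-f_0(|z-u|)<0$ for almost all $z>0$. This gives (a). It also gives (b), because $\alpha+\boldsymbol\theta'\mathbf x\ne0$ with positive probability when $\boldsymbol\theta\ne\mathbf 0$. □

The next lemma is the main step.

**LEMMA 2.** *Assume* A1 *and* A2. *If $L(\alpha,\boldsymbol\theta)<c$ and $\eta>0$, then $\|\mathbf T(H)-\boldsymbol\theta\|<\eta$ for some $H\in V_\varepsilon(H_0)$.*

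PROOF. Let $W_n(u)=\min\{u/n,1\}$ and $c_n=J[(1-\varepsilon)F_{0,\mathbf 0}+\varepsilon W_n]$. By A1(a), $c_n$ is nondecreasing. Both $(1-\varepsilon)F_{0,\mathbf 0}+\varepsilon W_n$ and $(1-\varepsilon)F_{0,\mathbf 0}+\varepsilon U_n$ converge pointwise to $(1-\varepsilon)F_{0,\mathbf 0}$, which has mass $1-\varepsilon$. Hence $\lim c_n\ge c$ by A1(b), and we can fix $n$ with

$$
c_n>L(\alpha,\boldsymbol\theta). \tag{6}
$$

Let $H=(1-\varepsilon)H_0+\varepsilon\tilde H$, where under $\tilde H$

$$
\mathbf x\sim N\big(\mathbf 0,(n/\eta)^2I\big),\qquad y=\alpha+\boldsymbol\theta'\mathbf x.
$$

Then $F_{\tilde H,\alpha,\boldsymbol\theta}=\delta_0$, so $J(F_{H,\alpha,\boldsymbol\theta})=L(\alpha,\boldsymbol\theta)$.

Take any $(a,\mathbf b)$ with $\|\mathbf b-\boldsymbol\theta\|\ge\eta$. Under $\tilde H$, the residual $y-a-\mathbf b'\mathbf x=\alpha-a+(\boldsymbol\theta-\mathbf b)'\mathbf x$ is normal with standard deviation at least $n$. Its density is therefore at most $1/(n\sqrt{2\pi})<1/(2n)$. Whatever the value of $a$, it follows that

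$$
F_{\tilde H,a,\mathbf b}(u)\le W_n(u)\qquad\text{for all }u\ge0. \tag{7}
$$

By (2), (7) and Lemma 1(a), $F_{H,a,\mathbf b}\le(1-\varepsilon)F_{0,\mathbf 0}+\varepsilon W_n$. Now A1(a) and (6) give

$$
J(F_{H,a,\mathbf b})\ge c_n>J(F_{H,\alpha,\boldsymbol\theta}),
$$

so $(a,\mathbf b)$ is not a minimizer in (1). □

**PROOF OF THEOREM 1.** *Monotonicity.* Let $0\le s<t$ and $\lambda=s/t$. Choose $(\alpha_n,\boldsymbol\theta_n)$ with $\|\boldsymbol\theta_n\|=t$ and $L(\alpha_n,\boldsymbol\theta_n)\to m(t)$. Passing to a subsequence, we may assume that $\boldsymbol\theta_n\to\boldsymbol\theta$ and $\alpha_n\to\alpha\in[-\infty,\infty]$. Put $a=\lambda\alpha$ if $\alpha$ is finite, and $a=0$ otherwise. By Lemma 1(c), together with Lemma 1(b) in the first case and Lemma 1(a) in the second,

$$
\lim_{n\to\infty}F_{\alpha_n,\boldsymbol\theta_n}(u)=F_{\alpha,\boldsymbol\theta}(u)<F_{a,\lambda\boldsymbol\theta}(u)\qquad\text{for all }u>0.
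$$

Apply the strict part of A1(b) to $F_n=(1-\varepsilon)F_{\alpha_n,\boldsymbol\theta_n}+\varepsilon\delta_0$ and the constant sequence $G_n=(1-\varepsilon)F_{a,\lambda\boldsymbol\theta}+\varepsilon\delta_0$. Since $\|\lambda\boldsymbol\theta\|=s$, we get $m(t)>L(a,\lambda\boldsymbol\theta)\ge m(s)$.

*Upper bound.* Let $H\in V_\varepsilon(H_0)$ and $(\alpha,\boldsymbol\theta)=[T_0(H),\mathbf T(H)]$. Then

$$
m(\|\boldsymbol\theta\|)\le L(\alpha,\boldsymbol\theta)\le J(F_{H,\alpha,\boldsymbol\theta})\le J(F_{H,0,\mathbf 0})\le c. \tag{8}
$$

In view of (2), these inequalities follow in turn from (3), from A1(a) and $F_{\tilde H,\alpha,\boldsymbol\theta}\le\delta_0$, from (1), and from A1(c). Thus the set defining $m^{-1}(c)$ contains $\|\mathbf T(H)\|$, and $B_{\mathbf T}(\varepsilon)\le m^{-1}(c)$.

*Lower bound.* Let $0\le t<m^{-1}(c)$. Strict monotonicity gives $m(t)<c$, so $L(\alpha,\boldsymbol\theta)<c$ for some $(\alpha,\boldsymbol\theta)$ with $\|\boldsymbol\theta\|=t$. By Lemma 2, $B_{\mathbf T}(\varepsilon)>t-\eta$ for every $\eta>0$. Hence $B_{\mathbf T}(\varepsilon)\ge m^{-1}(c)$. □

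**PROOF OF THEOREM 2.** (a) Denote the closure in question by $R$. We first check that $\Theta$ is closed. Suppose that $\boldsymbol\theta_n\to\boldsymbol\theta$ and $L(\alpha_n,\boldsymbol\theta_n)\le c$. Pass to a subsequence along which these losses have a limit and $\alpha_n\to\alpha\in[-\infty,\infty]$. Put $a=\alpha$ if $\alpha$ is finite, and $a=0$ otherwise. Lemma 1 gives $\lim F_{\alpha_n,\boldsymbol\theta_n}\le F_{a,\boldsymbol\theta}$, so A1(b) gives $L(a,\boldsymbol\theta)\le\lim L(\alpha_n,\boldsymbol\theta_n)\le c$. Thus $\Theta$ is closed, and $R\subset\Theta$ by (8).

Conversely, let $L(\alpha,\boldsymbol\theta)\le c$ with $\boldsymbol\theta\ne\mathbf 0$. Lemma 1(b) and A1(b), applied to constant sequences, give $L(\lambda\alpha,\lambda\boldsymbol\theta)<c$ for $0\le\lambda<1$. By Lemma 2, $\lambda\boldsymbol\theta\in R$, and letting $\lambda\uparrow1$ gives $\boldsymbol\theta\in R$. The same two facts show that $J(F_{0,\mathbf 0})<J(F_{a,\mathbf b})$ whenever $\mathbf b\ne\mathbf 0$. Hence $\mathbf 0=\mathbf T(H_0)$ also belongs to $R$.

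(b) Write $B=B_{\mathbf T}(\varepsilon)$. If $B=\infty$, the claim follows from (4) and strict monotonicity. If $B<\infty$, then by (a) the set $\Theta$ is compact and the largest norm of its elements is $B$. Hence $m(B)\le c$.

For the reverse inequality, take any $(\alpha,\boldsymbol\theta)$ with $\|\boldsymbol\theta\|=B$, and let $\boldsymbol\theta_n\to\boldsymbol\theta$ with $\|\boldsymbol\theta_n\|>B$. Then $\boldsymbol\theta_n\notin\Theta$, so $L(\alpha,\boldsymbol\theta_n)>c$. Pass to a subsequence along which these losses have a limit. By Lemma 1(c), A1(b) applies to the constant sequence $F_n=(1-\varepsilon)F_{\alpha,\boldsymbol\theta}+\varepsilon\delta_0$ and to $G_n=(1-\varepsilon)F_{\alpha,\boldsymbol\theta_n}+\varepsilon\delta_0$. It gives $L(\alpha,\boldsymbol\theta)\ge\lim L(\alpha,\boldsymbol\theta_n)\ge c$. Therefore $m(B)\ge c$. □
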